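# THE EXACT CURVATURE THRESHOLD FOR DIFFUSION-BASED CHANGE DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A change-point scan built on heat-kernel features relies on the change surviving diffusion. On a closed manifold every change survives. We determine how much curvature a complete noncompact manifold can have before this guarantee is lost. Suppose the Ricci curvature at distance $r$ from a base point is at least $-\kappa(r)^2$, with $\kappa$ nondecreasing. If $\int^\infty dr/\kappa(r)=\infty$, the heat kernel at any single time separates all probability laws, and a bounded landmark scan detects and localizes every fixed change. Conversely, for every $\kappa$ with convergent integral and every dimension at least three, we construct a complete finite-volume manifold that obeys the bound and on which two mutually singular laws diffuse to exactly the same law in finite time. All moments of their diffusion features can be finite, so their maximum mean discrepancy is defined and equals zero. In these dimensions the integral test is therefore the exact curvature condition for backward uniqueness of the heat flow of probability measures.

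## 1 INTRODUCTION

Sequences of covariance matrices are a standard source of non-Euclidean change-point problems (Jiang et al., 2024). Unlike angles or directions, these observations lie on a noncompact manifold, as do hyperbolic embeddings and latent variables with a learned metric. Diffusion supplies intrinsic features on all such spaces (Coifman and Lafon, 2006). Before tuning those features, one needs to know whether they can erase a change.

Kernel scans compare feature means on the two sides of a split (Harchaoui et al., 2008; Arlot et al., 2019). Their consistency against all alternatives rests on injectivity of the mean embedding (Sriperumbudur et al., 2010). Anonymous (2027) develops a permutation-calibrated scan with diffusion features and verifies injectivity on closed manifolds. Section C.1 of that paper extends the null limit to noncompact manifolds under a second-moment condition, but leaves injectivity to unspecified geometric hypotheses. That gap is our starting point.

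Injectivity is a backward uniqueness problem for the heat equation. For densities in $L^p$ with $1<p<\infty$, it follows from analyticity of symmetric diffusion semigroups (Stein, 1970). Probability laws belong to the endpoint $p=1$, where analyticity can fail (Davies, 1989). Dong and Zhang (2020) prove time analyticity for solutions of Gaussian growth under a constant lower Ricci bound, and Wu (2022) treats a constant Bakry–Émery bound. For *forward* uniqueness in $L^1$, Li (1984) allows a quadratic Ricci bound. The failure of backward uniqueness found by Miller (1974) uses rough, time-dependent coefficients. None of these results locates the threshold for a fixed smooth metric.

We show that the threshold is the integral test $\int^\infty dr/\kappa(r)=\infty$. Hsu (1989) used the same test to guarantee conservation of mass and the Feller property. The main work is the converse, in which two laws must merge exactly while the curvature obeys a bound that may fail the test by an arbitrarily small margin. Our examples conserve mass, and no moment condition at the chosen diffusion time excludes them.

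Section 2 fixes the features and the scan. Section 3 states the results, and Section 4 describes the construction. Proofs are in the appendices.

## 2 DIFFUSION FEATURES AND THE SCAN

### 2.1 Model and feature contrasts

Let $\mathcal M$ be a smooth, complete, connected Riemannian manifold of dimension $d$, with base point $o$. Let $p_t$ be the minimal heat kernel of $\partial_t=\Delta$, and let $H_t$ be its semigroup, acting on functions and on finite measures. The diffusion feature is $\Phi_t(z)=p_t(z,\cdot)$. Every Borel probability law $P$ has a continuous feature mean
$$P\Phi_t=H_tP=\int p_t(z,\cdot)\,P(dz).$$
We say that $\Phi_t$ *separates laws* if $P\Phi_t=Q\Phi_t$ implies $P=Q$.

The squared feature norm is $\|\Phi_t(z)\|_{L^2}^2=p_{2t}(z,z)$, which is nonincreasing in $t$. When it is integrable under $P$ and $Q$, the maximum mean discrepancy is $\mathrm{MMD}_t(P,Q)=\|P\Phi_t-Q\Phi_t\|_{L^2}$.

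Moment conditions can be avoided by using a dense sequence of landmarks $(a_j)$. Each $p_t(a_j,\cdot)$ is bounded (Section A.1), so
$$\Lambda_t(z)=\Big(2^{-j}\,p_t(a_j,z)\big/\|p_t(a_j,\cdot)\|_\infty\Big)_{j\ge1}\in\ell^2$$
is a bounded feature map. By continuity, $P\Lambda_t=Q\Lambda_t$ exactly when $P\Phi_t=Q\Phi_t$.

### 2.2 Standardization and calibration

We use the scan of Anonymous (2027). Independent observations $Z_1,\dots,Z_n$ have law $P$ up to index $\tau_n$ and law $Q$ afterward. For a fixed trim $\eta\in(0,1/2)$, assume $\tau_n/n\to\theta\in(\eta,1-\eta)$. Given a feature map $\Psi$ with pooled mean $\overline\Psi$ and pooled variance $\widehat v$, put $r_k=k/n$ and
$$S_n(\Psi)=\max_{\eta\le r_k\le1-\eta}\frac{\big\|\sum_{i\le k}\{\Psi(Z_i)-\overline\Psi\}\big\|^2}{n\,\widehat v\,r_k(1-r_k)},$$
with $0/0=0$. The smallest maximizer is $\widehat\tau_n$. The test uses the plus-one p-value from a fixed number $B$ of random permutations, at a level $\alpha$ with $(B+1)^{-1}\le\alpha<1$.

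## 3 THEORETICAL RESULTS

### 3.1 The curvature threshold

Throughout, $\kappa:[0,\infty)\to(0,\infty)$ is nondecreasing. Consider the condition
$$\mathrm{Ric}_z\ \ge\ -\kappa(\operatorname{dist}(o,z))^2\qquad(z\in\mathcal M).\tag{1}$$

**Theorem 3.1.** *If (1) holds and $\int_0^\infty dr/\kappa(r)=\infty$, then $\Phi_t$ separates laws for every $t>0$.*

**Theorem 3.2.** *Suppose $\int_0^\infty dr/\kappa(r)<\infty$. Let $d\ge3$, let $t>0$, and let $\Upsilon:[0,\infty)\to[0,\infty)$ be nondecreasing. There are a smooth complete finite-volume metric on $\mathbb R\times\mathbb T^{d-1}$ and mutually singular laws $P,Q$, both with densities, such that:*

*(i) all sectional curvatures at $z$ are at most $\kappa(\operatorname{dist}(o,z))^2/d$ in absolute value, so (1) holds;*

*(ii) $P\Phi_s=Q\Phi_s$ for every $s\ge t$;*

*(iii) $\int\Upsilon(p_{2t}(z,z))\,(P+Q)(dz)<\infty$.*

Thus, for $d\ge3$, condition (1) guarantees separation **if and only if** $\int^\infty dr/\kappa=\infty$. Negative curvature of order $r^2\log^2r$ is always harmless, while order $r^2\log^{2+\varepsilon}r$ can erase a change.

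Taking $\Upsilon(s)=e^s$ makes all feature moments finite and gives $\mathrm{MMD}_s(P,Q)=0$ for $s\ge t$. The threshold is therefore the same if one admits only laws with finite feature variance.

On the manifold of Theorem 3.2 no $\Phi_s$ separates all laws, since injectivity of $H_s$ would pass to its powers. Also, a prescribed set of diffusion times jointly separates laws on every complete manifold exactly when its infimum is zero. Necessity follows from (ii), and sufficiency from the vague convergence $H_sP\to P$ as $s\downarrow0$.

### 3.2 Consequences for detection

A change can be erased only if neither law is regular in the following sense.

**Proposition 3.3.** *On any complete manifold, suppose $\iint p_s\,dQ\,dQ<\infty$ for every $s>0$. If $P\Phi_t=Q\Phi_t$ for some $t>0$, then $P=Q$.*

This covers every $Q$ with compact support or a square-integrable density. For the two unknown laws of a change-point problem, the curvature matters.

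**Corollary 3.4.**

*(i) Under the hypotheses of Theorem 3.1, fix $t>0$ and $P\ne Q$. Then $S_n(\Lambda_t)/n$ converges in probability to a positive constant, $\widehat\tau_n/n\to\theta$ in probability, and the permutation test has power tending to one.*

*(ii) Take the manifold and laws of Theorem 3.2 with $\Upsilon(s)=e^s$. The maximum of finitely many scans $S_n(\Phi_s)$ and $S_n(\Lambda_s)$ with fixed $s\ge t$ is $O_{\mathbb P}(1)$. The power of its permutation test has upper limit less than one.*

## 4 THE MERGING MECHANISM

This section is an informal guide to Appendices B–D.

When the curvature integral converges, heat can enter from infinity in finite time. Solving the heat equation in a spatial direction then gives a nonzero solution that vanishes after a finite time, as in Jones (1977) and Martin et al. (2014). This solution is fed by an inflow from infinity, so it is not the heat flow of its initial mass.

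We replace the inflow by mass that is present at time zero. A distant layer in which the diffusion moves more slowly stores this mass and releases it on schedule. Delaying mass is also the idea behind the $L^1$ counterexamples of Ornstein (1968) and Tao (2015) in ergodic theory.

Here the layer must itself be emptied exactly. This takes a time proportional to its delay, as in the control problem of Coron and Guerrero (2005). We therefore use $1/h$ layers of small delay $h$, each occupying only fine stripes of a transverse circle. Before each layer, the signal to be stored is moved onto the stripes, and all remaining inflow is moved off them. Each layer then postpones the vanishing time by only $O(h^{3/2})$, for a total of $O(h^{1/2})$. The remaining inflow is as small as we wish, and repeating the procedure removes it.

## 5 CONCLUSION

In dimension at least three, one integral test decides whether a lower Ricci bound guarantees that diffusion features retain every change. When it holds, a single diffusion time suffices for consistent detection and localization. When it fails, a fixed multiscale scan can miss a change between mutually singular laws.

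Theorem 3.1 also holds for surfaces, but we do not prove the converse there. Our construction needs a collapsing circle over a two-dimensional base.

## APPENDIX

Appendix A proves the separation results. Appendices B–D prove Theorem 3.2, in notation independent of Section 2.2. Appendix E treats the scans.

## A PROOFS OF THE SEPARATION RESULTS

### A.1 Standard estimates

We use the local mean-value inequality (Saloff-Coste, 1992; Li, 2012, Theorem 14.7). Suppose $\mathrm{Ric}\ge-\varrho^{-2}$ on $B(z,5\varrho)$, and $w$ solves the heat equation there during $[s-\varrho^2,s]$. Then, for $b=1,2$,
$$|w(s,z)|^b\le\frac{C_d}{\operatorname{vol}B(z,\varrho)}\ \sup_{s-\varrho^2\le s'\le s}\int_{B(z,\varrho)}|w(s',\cdot)|^b.\tag{2}$$
Since $\int p_s(\cdot,z')\le1$, the case $b=1$ shows that $\|p_t(a,\cdot)\|_\infty$ is locally bounded in $a$. Hence $P\Phi_t$ is continuous.

Two further facts are in Grigor'yan (2009, Chapters 11–12). A complete manifold of finite volume is stochastically complete, that is, $H_s1=1$. The Davies–Gaffney inequality states that $\|H_s\phi\|_{L^2(E)}\le e^{-D^2/(4s)}\|\phi\|_{L^2}$, where $D=\operatorname{dist}(E,\operatorname{supp}\phi)$.

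### A.2 Proof of Theorem 3.1

The proof combines the dyadic time-stepping used for Täcklind uniqueness classes (Grigor'yan, 2009) with Beurling's idea of approximation by analytic functions (Koosis, 1988, Chapter VII).

Suppose $H_tP=H_tQ$ and put $\mu=(P-Q)/2$. Fix $0\le\phi\in C_c^\infty(\mathcal M)$ and $s_*\in(0,t)$. The function $F(s)=\int H_s\phi\,d\mu$ vanishes for $s\ge t$. We show that it vanishes for $s\ge s_*$.

*Step 1: two bounds at radius $R$.* For large $j$, put $R=2^j$ and $K=\max\{\kappa(4R),R\}$. If $\operatorname{dist}(o,z)\le R$, then $B(o,1)\subset B(z,2R)\subset B(o,3R)$. Bishop–Gromov comparison gives $\operatorname{vol}B(z,1/K)\ge e^{-CRK}$.

By the spectral theorem and elliptic regularity, $H_\zeta\phi(z)$ is holomorphic for $\operatorname{Re}\zeta>0$, and $\|H_\zeta\phi\|_{L^2}\le\|\phi\|_{L^2}$. Applying (2) to $s\mapsto H_{s+i\operatorname{Im}\zeta}\phi$ gives a constant $C_0$, independent of $j$, with
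$$|H_\zeta\phi(z)|\le e^{C_0RK}\qquad(\operatorname{dist}(o,z)\le R,\ \operatorname{Re}\zeta>K^{-2}).\tag{3}$$

Near $\partial B(o,R)$, the function $H_s\phi$ extends by zero to a solution for $s\le0$. After enlarging $C_0$, inequality (2) and the Davies–Gaffney inequality give
$$H_s\phi(z)\le\exp\{C_0RK-R^2/(16s)\}\tag{4}$$
on this sphere. The right side increases with $s$. The maximum principle, applied to the Dirichlet solutions on an exhaustion, therefore extends (4) to every $z$ outside $B(o,R)$.

*Step 2: one step backward.* Set
$$A_j=10C_0RK,\qquad T_j=cR/K,\qquad c=\min\{s_*/2,\ 1/(704C_0)\}.$$
Then $A_{j-1}\le A_j/2$ and $2T_j\le s_*$. Suppose that $|F|\le e^{-A_j}$ on $[s_0,\infty)$ for some $s_0\ge s_*$. Define
$$G(\zeta)=\int_{B(o,R)}H_\zeta\phi\ d(H_{s_0-2T_j}\mu).$$
The measure here has total variation at most one. By (4),
$$|G(s)-F(s_0-2T_j+s)|\le e^{-A_j}\qquad(0<s\le4T_j).$$
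Hence $|G|\le2e^{-A_j}$ on the segment $[2T_j,3T_j)$. For large $j$ we have $T_j>K^{-2}$, so (3) gives $|G|\le e^{A_j/10}$ on the disc $|\zeta-2T_j|<T_j$.

The harmonic measure of this segment in the slit disc tends to one at its tip. It thus exceeds $0.9$ on $[(2-\epsilon_0)T_j,2T_j)$ for an absolute $\epsilon_0>0$. On that interval the two-constants theorem gives $|G|\le2e^{-0.89A_j}$. For large $j$ we obtain
$$|F|\le e^{-A_j/2}\le e^{-A_{j-1}}\quad\text{on }[s_0-\epsilon_0T_j,\infty).$$

*Step 3: iteration.* The integral test gives
$$\sum_jT_j=c\sum_j\min\{1,\ 2^j/\kappa(2^{j+2})\}=\infty.$$
Fix a large $j_0$ and choose $J$ with $\epsilon_0\sum_{j_0<j\le J}T_j\ge t$. Start from $s_0=t$ and apply Step 2 for $j=J,\dots,j_0+1$, each time replacing $s_0$ by $\max\{s_0-\epsilon_0T_j,s_*\}$. This yields $|F|\le e^{-A_{j_0}}$ on $[s_*,\infty)$.

Let $j_0\to\infty$ and then $s_*\to0$. We get $\int\phi\,d\mu=0$ for every $\phi$, so $P=Q$. □

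### A.3 Proof of Proposition 3.3

By hypothesis and Tonelli's theorem,
$$\iint p_t\,dP\,dP=\iint p_t\,dP\,dQ=\iint p_t\,dQ\,dQ<\infty.$$
These are the three inner products of $H_{t/2}P$ and $H_{t/2}Q$ in $L^2$. Hence $H_{t/2}P=H_{t/2}Q$. Iterate and let the time tend to zero. □

## B THE METRICS AND THEIR HEAT EQUATION

Assume from now on that $\int_0^\infty dr/\kappa<\infty$. Integrals over $\mathbb T=\mathbb R/2\pi\mathbb Z$ are normalized.

### B.1 Background and layers

On $\mathbb R\times\mathbb T^2\times\mathbb T^{d-3}$ consider
$$g_q=q(y,x)\,g_H+\cosh^{-4}y\ d\vartheta^2+g_{\rm flat},\qquad g_H=dy^2+\cosh^2y\ dx^2,$$
with $o$ on $\{y=0\}$. The volume density is $q\operatorname{sech}y$.

Let $r(y)$ be the inverse of $r\mapsto\int_0^r\kappa$. For a large constant $A_0$, set
$$\widetilde q(y)=\kappa(r(|y|))^{-2}+(1+|y|)^{-3/2},\qquad q_0=A_0\,(\operatorname{sech}*\,\widetilde q).$$
The function $\widetilde q$ is nonincreasing in $|y|$. It is integrable because $\int_0^\infty\kappa(r(y))^{-2}dy=\int_0^\infty dr/\kappa$. Therefore $q_0$ is smooth, even and integrable, and
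$$|q_0'|,\ |q_0''|\le q_0,\qquad yq_0(y)\to0,\qquad q_0\ge cA_0\widetilde q,$$
with $c>0$ independent of $A_0$. Choose $y_0\ge1$ such that $q_0(y)\le1/y$ for $y\ge y_0$ and $\int_{y_0}^\infty q_0\le1$.

Fix the following smooth functions. Constants depending only on them are called absolute.

- $\beta$ has compact support in $(0,1)$, with $0\le\beta\le2$ and $\int\beta=1$.
- $\Theta_0,\Theta_1\ge0$ are functions on $\mathbb T$ with mean one and disjoint supports.
- $\chi:\mathbb T\to[0,1]$ equals $0$ on $\operatorname{supp}\Theta_0$ and $1$ on $\operatorname{supp}\Theta_1$.

A superscript $\ell$ denotes the Fejér mean of degree $\ell$. It preserves means and pointwise bounds, does not enlarge Fourier coefficients, and approximates a smooth function uniformly within $O(1/\ell)$.

The *layer* with delay $h\in(0,1]$ and integer frequency $\ell$ is
$$b_{h,\ell}(y,x)=\frac1L\,\chi^\ell(\ell x)\,\beta\Big(\frac{|y|-L}{hL}\Big),\qquad L=4\log\ell.$$
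For fixed $h$, its gradient and Hessian in $g_H$ are $O(L^{-2})$. We use only $\ell$ so large that both are bounded by $q_0$ and that $L>y_0$.

A *profile* is a function $q$ equal to $q_0$ plus a locally finite sum of layers with disjoint $y$-supports. It is *finite* if the sum is finite.

**Lemma B.1.** *If $A_0$ is large, then for every profile the metric $g_q$ is complete, has finite volume, and satisfies*
$$|\mathrm{Sec}|\le\frac1{d\,\widetilde q(y)}\le\frac{\kappa(\operatorname{dist}(o,\cdot))^2}{d}.$$

*Proof.* Put $f=\cosh^{-2}y$. Apart from zeros, the eigenvalues of the curvature operator are the Gauss curvature $-(1+\frac12\Delta_H\log q)/q$ of the base and the eigenvalues of $-\operatorname{Hess}_{qg_H}f/f$. The first two $g_H$-derivatives of $\log q$ and $\log f$ have absolute bounds. Hence $|\mathrm{Sec}|\le C_*/q$ for an absolute $C_*\ge1$. Choose $A_0$ with $q_0\ge dC_*\widetilde q$.

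The distance from $o$ is at least $\int_0^{|y|}\widetilde q^{1/2}\ge r(|y|)$. This gives completeness and the second inequality. The volume is finite because $q$ is bounded. □

For $y\ge0$, put $\rho=2\arctan e^{-y}\in(0,\pi/2]$. Then $\sin\rho=\operatorname{sech}y$ and $e^{-y}\le\rho\le2e^{-y}$. Write $W=q/\sin^2\rho$ and $W_0=q_0/\sin^2\rho$. Integrability of $q_0$ gives $\int_0^{\pi/2}\rho W_0\,d\rho<\infty$.

In these coordinates, $g_q=W(d\rho^2+dx^2)+\sin^4\rho\,d\vartheta^2+g_{\rm flat}$. Thus $u=v(t,\rho,x)/\sin\rho$ solves the heat equation exactly when
$$W\partial_tv=\partial_\rho^2v+\partial_x^2v+v.\tag{5}$$
Up to one common constant factor, the mass density of $u$ is $qv\,dy\,dx$, and its flux density across a level of $y$ is
$$\operatorname{sech}y\ \partial_yu=\partial_yv+v\tanh y.\tag{6}$$

Write $v(t)=\int e^{i\xi t}\widehat v(\xi)\,d\xi$. With primes denoting $\rho$-derivatives, $V=\widehat v(\xi)$ satisfies
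$$V''=(-\partial_x^2-1+i\xi W)V.\tag{7}$$
We solve (7) from Cauchy data at $\rho=\pi/2$ toward $\rho=0$.

### B.2 Scalar solutions

**Lemma B.2.** *Let $0\le\rho<s\le\pi/2$, and let $w>0$ be continuous on $(0,s]$ with $\int_0^s\sigma w\,d\sigma<\infty$. Assume $c\ge0$, or $c=-1$ and $s\le1$. Let $f(\lambda,\cdot)$ solve $f''=(c+\lambda w)f$ with data $(f,f')=(1,0)$ or $(0,-1)$ at $s$. Then*
$$f(\lambda,\rho)=f(0,\rho)\prod_{j\ge1}(1+\lambda\tau_j).\tag{8}$$
*Here $\tau_1\ge\tau_2\ge\dots>0$ are the max–min values of*
$$\int_\rho^sw\varphi^2\Big/\int_\rho^s(\varphi'^2+c\varphi^2)$$
*subject to $\varphi(\rho)=0$, and also to $\varphi(s)=0$ for the second choice of data.*

*Proof.* The denominator is at least $\frac12\int\varphi'^2$, by the Poincaré inequality when $c=-1$. For $\rho>0$, the function $f(\cdot,\rho)$ is entire of order at most $1/2$. By regular Sturm–Liouville theory its zeros are simple and equal $-1/\tau_j$. Hadamard's factorization gives (8).

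The Green function of $-\partial^2$, with a Dirichlet condition at $\rho$ and a Neumann condition at $s$, has diagonal $\sigma-\rho$. Hence $\sum_j\tau_j\le2\int_0^s\sigma w\,d\sigma$. As $\rho\downarrow0$, each $\tau_j$ increases to its value at zero, so (8) passes to the limit. □

Let $\overline\tau_j$ be the max–min values of $4\int_0^{\pi/2}W_0\varphi^2/\int_0^{\pi/2}\varphi'^2$ subject to $\varphi(0)=0$. They are summable. Define
$$\omega(\xi)=1+|\xi|^{1/2}+\tfrac12\sum_j\log(1+\overline\tau_j^2\xi^2).$$
The identity $\int_0^\infty\xi^{-2}\log(1+\tau^2\xi^2)\,d\xi=\pi\tau$ gives
$$\int_{\mathbb R}\frac{\omega(\xi)}{1+\xi^2}\,d\xi<\infty.\tag{9}$$

Suppose $w\le2W_0$ in Lemma B.2. Extending test functions by zero below $\rho$ and by a constant above $s$ shows that $\tau_j\le\overline\tau_j$. Hence
$$|f(i\xi,\rho)|\le e^{\omega(\xi)}|f(0,\rho)|\qquad\text{when }w\le2W_0.\tag{10}$$

### B.3 Propagation

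For $f=\sum_kf_ke^{ikx}$, let $|f|_a=\sum_k|f_k|e^{a|k|}$. This norm is submultiplicative for $a\ge0$. For $0\le a\le1$, put
$$\mathcal N_a(V;\rho)=\sum_k\Big(|V_k(\rho)|+\frac{|V_k'(\rho)|}{|k|+1/\rho}\Big)e^{(\rho+a)|k|}.$$
Constants $C$ never depend on $\xi$, $k$, $a$ or $\rho$. Constant factors and powers of $\xi$ will be absorbed into $e^{C\omega}$.

**Lemma B.3.** *Let $q$ be a finite profile and $0<\rho\le s\le\pi/2$. Cauchy data with $\mathcal N_a(V;s)<\infty$ determine a solution of (7) on $(0,s]$ with the following properties.*

*(i) If $\rho\ge s/2$ and $|W(\sigma)|_{\sigma+a}\le\Gamma/s^2$ on $[\rho,s]$, then $\mathcal N_a(V;\rho)\le Ce^{\sqrt{\Gamma|\xi|}}\mathcal N_a(V;s)$, with $C$ absolute.*

*(ii) If $s\le1$ and $W=W_0$ on $[\rho,s]$, then $\mathcal N_a(V;\rho)\le e^{C\omega}\mathcal N_a(V;s)$, with $C$ depending only on $q_0$.*

*(iii) In general, $\mathcal N_a(V;\rho)\le e^{C\omega}\mathcal N_a(V;s)$, with $C$ depending on $q$. If $a>0$, then as $\rho\downarrow0$, $V(\rho)$ converges and $\rho V'(\rho)\to0$, uniformly in $x$.*

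*Proof.* Put $c_k=(k^2-1)^{1/2}$ and $G_k(\sigma)=\sinh(c_k\sigma)/c_k$, with $G_{\pm1}(\sigma)=\sigma$. Equation (7) is the Volterra system
$$V_k(\rho)=G_k'(s-\rho)V_k(s)-G_k(s-\rho)V_k'(s)+i\xi\int_\rho^sG_k(\sigma-\rho)(WV)_k(\sigma)\,d\sigma.\tag{11}$$
For $0\le\sigma\le\pi/2$,
$$|G_k|\le\min\Big\{\sigma,\frac C{1+|k|}\Big\}e^{|k|\sigma},\qquad|G_k'|\le e^{|k|\sigma},\qquad|G_k''|\le(1+|k|)e^{|k|\sigma}.$$

Let $M(\sigma)=|V(\sigma)|_{\sigma+a}$ and $w(\sigma)=|W(\sigma)|_{\sigma+a}$. Equation (11) and its derivative give
$$M(\rho)\le C\mathcal N_a(V;s)+|\xi|\int_\rho^s(\sigma-\rho)wM\,d\sigma,\tag{12}$$
$$\mathcal N_a(V;\rho)\le C\mathcal N_a(V;s)+|\xi|\int_\rho^s\sigma wM\,d\sigma.\tag{13}$$
The same bounds make the Picard iteration converge, which gives existence and uniqueness.

In case (i), (12) yields $M\le C\cosh(\sqrt{\Gamma|\xi|}/2)\,\mathcal N_a(V;s)$. In case (ii) the modes decouple, and (10) yields $M\le Ce^\omega\mathcal N_a(V;s)$. Substitution in (13) proves both claims.

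For (iii), apply (i) on finitely many dyadic intervals and then apply (ii). The limits follow from (11) and its derivative, because $\int_0^s\sigma w<\infty$ and hence $\rho\int_\rho^sw\to0$. □

The next lemma produces prescribed high frequencies at infinity with little effect in the interior. For a measure $\nu$ on the time axis, write $\widehat\nu(\xi)=\int e^{-i\xi t}\nu(dt)$.

**Lemma B.4.** *Fix a finite profile and $\eta>0$. For each sufficiently large $|k|$ there is a subprobability measure $\pi_k$ on $[0,\eta]$ such that the solution $U_k$ of (7) with data $\big(\widehat\pi_ke^{ikx}/\cosh(c_k\pi/2),\,0\big)$ at $\pi/2$ satisfies*
$$\mathcal N_a(U_k;\rho)\le e^{a|k|+C\omega},\qquad|U_k(0)-e^{ikx}|_0\le\frac{e^{C\omega}}{|k|},\qquad|U_k(\rho)|_0\le e^{C\omega}\Big(e^{-|k|\rho}+\frac1{|k|}\Big).$$

*Proof.* Omit the factor $\widehat\pi_k$ at first, and call the solutions for $W$ and $W_0$ respectively $Y$ and $Y^0$. Lemma B.3 gives the first bound for both. Since $Y^0$ has only the mode $k$, it also gives $|Y^0(\rho)|_0\le e^{C\omega-|k|\rho}$.

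By Duhamel's formula, $Y-Y^0$ is an integral over $s$ of solutions with data $(0,-i\xi(W-W_0)Y^0)$ at $s$. These data vanish for $s$ near zero. For large $|k|$ they contain only frequencies of size at least $|k|/2$, so their $\mathcal N_0$-norm is at most $e^{C\omega}/|k|$. Lemma B.3 then gives $|Y-Y^0|_0\le e^{C\omega}/|k|$ at every $\rho$.

By (8), $Y^0(0)=e^{ikx}\prod_j(1+i\xi\tau_j)$. Comparing first-order terms in $\xi$ with (11) gives
$$\sum_j\tau_j\le2\int_0^{\pi/2}\min\{\sigma,1/c_k\}\,W_0\,d\sigma\longrightarrow0.$$
Hardy's inequality gives
$$\tau_1\le\sup_\sigma\frac{W_0(\sigma)}{c_k^2+1/(4\sigma^2)}=o\Big(\frac1{\log|k|}\Big).$$
For the last step, use $yq_0(y)\to0$ when $\sigma\le|k|^{-1/2}$, and $W_0\le C|k|$ otherwise.

Let $S$ be a sum of independent exponential variables with means $\tau_j$. Its law has transform $\prod_j(1+i\xi\tau_j)^{-1}$, and $\mathbb Ee^{S/(2\tau_1)}\le\exp(\sum_j\tau_j/\tau_1)$. Hence, for large $|k|$,
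$$\mathbb P(S>\eta)\le\exp\Big\{-\frac{\eta/2-\sum_j\tau_j}{\tau_1}\Big\}\le\frac1{|k|}.$$
Take $\pi_k$ to be the law of $S$ restricted to $[0,\eta]$. By (10), $|\widehat\pi_kY^0(0)-e^{ikx}|_0\le e^\omega/|k|$. All three bounds follow for $U_k=\widehat\pi_kY$. □

### B.4 Signals and states

A function $R(\xi)\ge0$ is *rapid* if $\int e^{C\omega}R\,d\xi<\infty$ for every $C$. A *signal* is a complex function $m(t,x)$ for which $|\widehat m(\xi)|_1$ is rapid. Put
$$\|m\|=\iint|\widehat m(\xi,x)|\,d\xi\,dx\ \ge\ \sup_t\int|m(t,x)|\,dx.$$
A function *ends by $T$* if it vanishes for $t\ge T$.

A *state* $(q,v)$ consists of a finite profile and the solution of (5) with data $(\phi,0)$ at $\rho=\pi/2$, where $\phi$ is a signal that is a trigonometric polynomial in $x$. We extend $v$ evenly in $y$, which gives a classical solution on the whole manifold.

By Lemma B.3, $v$ is bounded and its *inflow* $\gamma=v|_{\rho=0}$ is a signal. By the same lemma and dominated convergence, the flux (6) tends uniformly to $\gamma$ as $y\to\infty$. The *initial measure* of the state is $qv(0,\cdot)\,dy\,dx$, taken uniform in the remaining coordinates. It is finite.

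If $\phi$ ends by $T$, then so do $v$ and $\gamma$. Indeed, for fixed $\rho>0$, the $j$th Picard term of (11) is $(i\xi)^jK_j\widehat\phi$, where the operator $K_j$ is independent of $\xi$ and has norm at most $C_\rho^{j+1}/(2j)!$. Since $\omega\ge|\xi|^{1/2}$, we may invert term by term to obtain $v=\sum_jK_j\partial_t^j\phi$.

Nontrivial states that end exist. By (9), choose $\omega_1\ge\omega$ with $\omega_1/\omega\to\infty$ and $\int\omega_1/(1+\xi^2)\,d\xi<\infty$. Theorem XII of Paley and Wiener (1934) provides a function $\phi(t)$ that vanishes on a right half-line and has $|\widehat\phi|=e^{-\omega_1}$. This modulus is rapid. After a translation,
$$\phi(0)\ne0\quad\text{and}\quad\phi\text{ ends by }1/2.\tag{14}$$

## C STORING THE INFLOW

**Lemma C.1 (One layer).** *There are absolute constants $h_0,A>0$ with the following property. Let $h\le h_0$, let $(q,v)$ be a state with inflow $\gamma$ that ends by $T$, and let $m$ be a signal that ends by $T_1$. For large $\ell$ there are states $(q+b_{h,\ell},v_\ell)$, with inflows $\gamma_\ell$, such that:*

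*(a) $v_\ell$ ends by $\max\{T,T_1+Ah\}+Ah^{3/2}$;*

*(b) $\big\|\gamma_\ell-m(t+h,x)\,\Theta_1^\ell(\ell x)-(\gamma-m)\,\Theta_0^\ell(\ell x)\big\|\to0$ as $\ell\to\infty$;*

*(c) at time zero,*
$$\iint q\,|v_\ell-v|\,dy\,dx\to0,\qquad\limsup_{\ell\to\infty}\iint b_{h,\ell}\,|v_\ell|\,dy\,dx\le2h\|m\|.$$

*Proof.* Constants $C$ and rapid functions $R$ may change from line to line. They are always independent of $\ell$.

Put $a=\ell^{-2}$. Let $\rho_*\asymp\ell^{-2}$ and $\delta\asymp\ell^{-4}$ be the values of $\rho$ at $y=L/2$ and $y=L$. For large $\ell$ we have $q=q_0\le1/L$ on $y\ge L/2$. Write
$$W^+=\frac{q+b_{h,\ell}}{\sin^2\rho},\qquad\psi(s)=\min\{s^2,|s|^{1/2}\}.$$

*Step 1: growth across the layer.* The polynomial $\chi^\ell(\ell x)$ has degree at most $\ell^2$. For $\sigma\le\delta$, the quantity $\sigma^2|W^+(\sigma)|_{\sigma+a}$ is therefore at most an absolute multiple of $1/L$. The layer is covered by at most $2hL$ dyadic intervals in $\rho$.

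Apply Lemma B.3(iii) with the old profile down to $\delta$, part (i) inside the layer, and part (ii) beyond it. For solutions of (7) with coefficient $W^+$, this gives
$$\mathcal N_a(V^+;\rho)\le e^{C\omega}\mathcal A\ \mathcal N_a(V^+;\pi/2),\qquad\mathcal A=\exp\{C_1hL(1+\psi(\xi/L))\},\tag{15}$$
where $C_1\ge1$ is absolute.

*Step 2: the equation with $x$ frozen.* For $p\in[0,1]$, let $w_p$ be $W^+$ on $(0,\rho_*]$ with $\chi^\ell(\ell x)$ replaced by $p$. Let $f_p$ solve $f_p''=i\xi w_pf_p$ with data $(1,0)$ at $\rho_*$.

In the product (8) for $f_p(\rho)$, Hardy's inequality gives $\tau_1\le\sup4\sigma^2w_p\le3\pi^2/L$. Moreover,
$$\sum_j\tau_j=\int_\rho^{\rho_*}(\sigma-\rho)w_p\,d\sigma\le2h,$$
and at $\rho=0$ this sum is $ph+o(1)$. Hence $1\le|f_p|\le\exp(3\pi^2h\xi^2/L)$. For fixed $\xi$, it also follows that
$$|f_p(\rho)|\to1,\qquad f_p(0)-e^{iph\xi}\to0,\tag{16}$$
uniformly in $p$ and $\rho$.

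The function $f_pe^{ix}$ solves (7) with coefficient $w_p$, so the argument of Step 1 gives $|f_p|\le e^{C\omega}\mathcal A$. Use this bound for $|\xi|\ge L$ and the preceding one for $|\xi|\le L$. After enlarging the absolute constant $C_1$,
$$1\le|f_p|\le e^{C\omega}\exp\{C_1hL\,\psi(\xi/L)\}.\tag{17}$$
If $p=O(1/\ell)$, then $w_p\le2W_0$ for large $\ell$. In that case (10) gives the better bound
$$|f_p|\le e^\omega.\tag{18}$$

*Step 3: comparison with the frozen equation.* Let $V$ and $V^+$ solve (7) for $W$ and $W^+$, with the same data at $\pi/2$ and $\mathcal N_a(V;\pi/2)\le1$. They agree for $\rho\ge\delta$.

Fix $x$ and put $p=\chi^\ell(\ell x)$. The Wronskian $D=(V^+)'f_p-V^+f_p'$ satisfies
$$D(\rho_*)=V'(\rho_*,x),\qquad D'=-f_p\,(\partial_x^2+1)V^+.$$
By (15) and (17), these are bounded by $\ell^2e^{C\omega}\mathcal A$ and $\ell^4e^{C\omega}\mathcal A^2$ respectively. Hence $|D|\le\ell^2e^{C\omega}\mathcal A^2$ on $(0,\rho_*]$.

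Since $(V^+/f_p)'=D/f_p^2$ and $|f_p|\ge1$, the ratio $V^+/f_p$ varies by at most $\ell^{-2}e^{C\omega}\mathcal A^2$ on $[0,\delta]$. The same holds for $V/f_0$, and the two ratios agree at $\delta$. Therefore
$$V^+(\rho,x)=V(0,x)\,\frac{f_p(\rho)}{f_0(0)}+O\big(\ell^{-2}e^{C\omega}\mathcal A^3\big)\qquad(0\le\rho\le\delta).\tag{19}$$

*Step 4: two time mollifiers.* Take a symmetric, compactly supported probability density of Gevrey class two. Its transform is bounded in modulus by $e^{-c\psi}$ for some $c>0$. A fixed convolution power $\nu$ therefore has $|\widehat\nu|\le e^{-3C_1\psi}$. For $N\ge1$, define a probability measure $\nu_N$ by
$$\widehat\nu_N(\xi)=\widehat\nu\big(\xi/(N^2L)\big)^{\lceil NhL\rceil}.$$
For large $\ell$ it is supported in $|t|\le Ah/(2N)$, where $A\ge2$ is absolute. Also $\widehat\nu_N\to1$ pointwise as $\ell\to\infty$.

We use $\nu_1$ and $\nu_*=\nu_{h^{-1/2}}$. Considering the cases $|s|\le N^2$ and $|s|>N^2$ shows that $\psi(s)\le N+N\psi(s/N^2)$. With (17), this gives
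$$|\widehat\nu_1f_p|\le e^{C\omega},\qquad|\widehat\nu_*|\,\mathcal A^3\le e^{6C_1\sqrt h\,L}\le\ell^{1/2},\tag{20}$$
provided $h\le h_0=(48C_1)^{-2}$.

*Step 5: the new state.* Set $m_1=\nu_1*m$ and $m_0=\gamma-m_1$. Both end by $T'=\max\{T,T_1+Ah\}$, and $|\widehat m_0|_1+|\widehat m_1|_1\le R$.

Discard the $x$-frequencies of $m_0$ and $m_1$ that exceed $\ell/2$ in size, and expand:
$$\sum_{j=0}^1\widehat m_j\,\{\Theta_j^\ell(\ell x)-1\}=\sum_k\widehat\phi_k(\xi)e^{ikx}+O(e^{-\ell/2}R).$$
Because $\Theta_j^\ell$ has mean one, only frequencies $\ell/2\le|k|\le2\ell^2$ occur. Each $\phi_k$ ends by $T'$, and $\sum_k|\widehat\phi_k|\le R$.

Take $U_k$ from Lemma B.4, for the old profile and $\eta=h^{3/2}$, and put
$$V=\widehat v+\sum_k\widehat\phi_kU_k.$$
Then $\mathcal N_a(V;\pi/2)\le R$, and
$$V(0,x)=\widehat m_0\Theta_0(\ell x)+\widehat m_1\Theta_1(\ell x)+O(R/\ell).$$
Let $V^+$ be the solution for $W^+$ with the same data as $V$, and define $\widehat v_\ell=\widehat\nu_*V^+$. This is a state whose datum ends by $T'+h^{3/2}+Ah^{3/2}/2$, which proves (a).

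*Step 6: limits.* By (17), (19) and (20), for $0\le\rho\le\delta$,
$$\widehat v_\ell=\widehat\nu_*\big\{\widehat m_0\,\Theta_0(\ell x)+\widehat\nu_1\widehat m\,\Theta_1(\ell x)\big\}\frac{f_p(\rho)}{f_0(0)}+O(\ell^{-1/2}R).\tag{21}$$
Where $\Theta_0(\ell x)\ne0$ we have $p=O(1/\ell)$, so (18) applies. Where $\Theta_1(\ell x)\ne0$ we have $p=1+O(1/\ell)$, and the first bound in (20) applies. Thus $|\widehat v_\ell|\le R$ for $\rho\le\delta$. Lemma B.3(iii) gives the same bound for $\rho\ge\delta$.

Setting $\rho=0$ in (21) and using (16) proves (b) by dominated convergence.

For fixed $\rho>0$, the third bound of Lemma B.4 gives $\widehat v_\ell\to\widehat v$. Since $q$ is integrable, dominated convergence proves the first part of (c).

Finally, $\int b_{h,\ell}\,dy=2h\chi^\ell(\ell x)$ and $\chi^\ell\Theta_0=O(1/\ell)$. By (16) and (21), the second integral in (c) is at most
$$2h\iint|\widehat m(\xi,x)|\,\Theta_1(\ell x)\,d\xi\,dx+o(1).$$
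This tends to $2h\|m\|$ by the Riemann–Lebesgue lemma. □

Say that a state has *residual at most $\varepsilon$* if its inflow is $\gamma^-+m$, where the signal $\gamma^-$ ends by $0$ and $\|m\|\le\varepsilon$.

**Lemma C.2 (One stage).** *Suppose a state ends by $T\in(0,1)$ and has residual at most $\varepsilon>0$. For any $\varepsilon',\eta,Y>0$, there is a state that ends by $T+\eta$, has residual at most $\varepsilon'$, and satisfies the following.*

*(a) Its profile is obtained by adding layers in $|y|>Y$ whose delays sum to one.*

*(b) Its initial measure differs from the old one by at most $3\varepsilon$ in total variation, and by at most $\eta$ on $|y|\le Y$.*

*Proof.* Choose an integer $J$ such that $h=1/J\le h_0$ and $2A\sqrt h\le\eta$. Start with $m^{(0)}=m$ and $\gamma_0^-=\gamma^-$. For $j=0,\dots,J-1$, apply Lemma C.1 to the current state and the signal $m^{(j)}$, with a large frequency $\ell_j$. Put
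$$m^{(j+1)}=m^{(j)}(t+h,x)\,\Theta_1^{\ell_j}(\ell_jx),\qquad\gamma^-_{j+1}=\gamma_j^-\,\Theta_0^{\ell_j}(\ell_jx).$$

Write the inflow after $j$ steps as $\gamma_j^-+m^{(j)}+e_j$, so that $e_0=0$. Lemma C.1(b) and the Riemann–Lebesgue lemma give
$$\|e_{j+1}\|\le\|e_j\|+o(1),\qquad\|m^{(j+1)}\|\le\|m^{(j)}\|+o(1)\qquad(\ell_j\to\infty).$$
By Lemma C.1(c), this step changes the initial measure by at most $2h\|m^{(j)}\|+o(1)$, and by $o(1)$ on $|y|\le Y$. Choosing the $\ell_j$ successively large gives (a), (b) and $\|e_J\|\le\varepsilon'$.

The signal $m=\gamma-\gamma^-$ ends by $T$, so $m^{(j)}$ ends by $T-jh$. Thus $\gamma_J^-+m^{(J)}$ ends by $0$, and the new residual is at most $\varepsilon'$. By Lemma C.1(a), the final state ends by $T+Ah+JAh^{3/2}\le T+\eta$. □

## D PROOF OF THEOREM 3.2

We first treat $t=167$ and rescale at the end.

*Step 1: the limit measure.* Start from the state with profile $q_0$ and datum (14). It has residual at most some $\varepsilon_0>0$, and its initial measure $\mu_0$ is nonzero on $|y|\le y_0$. Fix $\eta_k>0$ with
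$$\sum_{k\ge1}\eta_k<\min\{1/2,\ |\mu_0|(|y|\le y_0)\}.$$

At stage $k\ge1$, choose $0<\varepsilon_k\le\varepsilon_{k-1}/2$ with
$$\varepsilon_k\,\Upsilon(e^{4y_{k-1}})\le2^{-k}.\tag{22}$$
Apply Lemma C.2 with $(\varepsilon',\eta,Y)=(\varepsilon_k,\eta_k,y_{k-1})$. This gives a state $(q_k,v_k)$ with initial measure $\mu_k$.

Next choose $y_k>y_{k-1}+1$, beyond all layers of $q_k$, so large that:

- $|\mu_k|(|y|\ge y_k)\le\varepsilon_k$;
- at all nonnegative times, the flux (6) of $v_k$ at $\pm y_k$ has $L^1(dx)$-norm at most $2\varepsilon_k$.

The second choice is possible because the flux converges uniformly to the inflow.

All these states end by $1$. The profiles stabilize locally to a profile $q$, and Lemma B.1 proves (i). The measures converge in total variation to a measure $\mu$ with a density. It is nonzero by the choice of $\eta_k$, and
$$\|\mu-\mu_k\|_{\rm TV}\le6\varepsilon_k,\qquad|\mu|(|y|\ge y_k)\le7\varepsilon_k.\tag{23}$$

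*Step 2: $H_1\mu=0$.* Let $\varphi\in C_c^\infty$ with $|\varphi|\le1$. On $\Omega_k=\{|y|\le y_k\}$ we have $q=q_k$. For large $k$, let $w_k$ be the Neumann heat flow of $\varphi$ on $\Omega_k$, so that $|w_k|\le1$.

Apply Green's formula to $v_k(s)\cosh y$ and $w_k(1-s)$ for $0\le s\le1$. Since $v_k$ vanishes at time one, only the flux terms remain, and
$$\Big|\int_{\Omega_k}w_k(1,\cdot)\,d\mu_k\Big|\le4\varepsilon_k.$$

The metric $g_q$ is stochastically complete. From any fixed starting point, the probability that its diffusion reaches $\partial\Omega_k$ by time one therefore tends to zero. Hence $w_k(1,\cdot)\to H_1\varphi$ pointwise. With (23), this gives $\int H_1\varphi\,d\mu=0$, and so $H_1\mu=0$.

Replace $\mu$ by its real or imaginary part, whichever is nonzero. The tail bound in (23) is preserved, and conservation of mass gives $\mu(\mathcal M)=0$. Let $P$ and $Q$ be the normalized positive and negative parts of $\mu$. They satisfy $H_sP=H_sQ$ for $s\ge1$, which proves (ii).

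*Step 3: a local heat-kernel bound.* Let $Y\ge y_0$ and $|y(z)|\le Y$, and put $\varrho=c/(1+Y)$ with $c$ small. Since $q\ge\widetilde q\ge(1+|y|)^{-3/2}$, the ball $B(z,5\varrho)$ lies in $|y|\le Y+1$. There $\mathrm{Ric}\ge-\varrho^{-2}$ by Lemma B.1.

The ball $B(z,\varrho)$ contains a coordinate box with side $c'\varrho e^{-Y}$ in $x$ and sides $c'\varrho$ in the other coordinates. The volume density on it is at least $c'(2+Y)^{-3/2}e^{-Y}$. Hence $\operatorname{vol}B(z,\varrho)\ge c''e^{-3Y}$, and (2) gives
$$\|p_s(z,\cdot)\|_\infty\le Ce^{3Y}\qquad(s\ge1).\tag{24}$$

*Step 4: descent through two stages.* Let $X$ be the diffusion generated by $\Delta$, and let $\sigma_Y$ be its first entrance time into $\{|y|\le Y\}$. We claim that
$$\mathbb P_z(\sigma_Y>166)\le2e^{-4Y}\qquad(|y(z)|\le y_{k+1},\ Y\ge y_{k-1}).\tag{25}$$
We may assume $y(z)>Y$.

Let $\overline q(y)\ge q(y,x)$ be obtained by replacing every factor $\chi^\ell$ by $1$. Then $\overline q\le5/y$ for $y\ge y_0$. At most two stages lie between $Y$ and $y(z)$, so $\int_Y^{y(z)}\overline q\le3$. For $y\ge Y$, set
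$$\lambda=\frac Y{40},\qquad\zeta(y)=\lambda\int_y^\infty e^{(y-s)/2}\,\overline q(s)\,ds,\qquad F(y)=\exp\int_Y^y\zeta.$$
Then $0\le\zeta\le1/4$ and $\zeta'=\zeta/2-\lambda\overline q$. Since $\tanh y\ge3/4$,
$$\frac{\Delta F}F=\frac{\zeta'+\zeta^2-\zeta\tanh y}{q}\le-\lambda.$$
Integrating the equation for $\zeta$ gives $\log F(y(z))\le1/2+6\lambda$.

The process $e^{\lambda s}F(y(X_s))$, stopped at $\sigma_Y$, is a nonnegative supermartingale, and $F\ge1$. Thus $\mathbb P_z(\sigma_Y>s)\le2e^{-\lambda(s-6)}$. Taking $s=166$ proves (25).

*Step 5: feature moments.* Let $|y(z)|\le y_{k+1}$ and $Y=y_{k-1}$. Partition the paths into the events
$$E_0=\{\sigma_Y\le166\},\qquad E_j=\{\sigma_{Y+j}\le166<\sigma_{Y+j-1}\}\quad(j\ge1).$$
By (24) and the strong Markov property at $\sigma_{Y+j}$, the measure $\mathbb P_z(E_j,\ X_{167}\in\cdot)$ has density at most $Ce^{3(Y+j)}$. For $j\ge1$, its mass is at most $2e^{-4(Y+j-1)}$ by (25).

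The squared $L^2$-norm of a density is at most its supremum times its mass. The triangle inequality therefore gives
$$p_{334}(z,z)^{1/2}=\|\Phi_{167}(z)\|_{L^2}\le Ce^{3Y/2}+C\sum_{j\ge1}e^{-(Y+j)/2}.$$
Thus $p_{334}(z,z)\le Ce^{3y_{k-1}}$ on $|y|\le y_{k+1}$, with $C$ independent of $k$.

For any constant $c>0$, (23) now gives
$$\int\Upsilon\big(c\,p_{334}(z,z)\big)\,d|\mu|\le C'+\sum_{k\ge1}7\varepsilon_k\,\Upsilon\big(cCe^{3y_{k-1}}\big).\tag{26}$$
The series converges by (22), because $cCe^{3y_{k-1}}\le e^{4y_{k-1}}$ for large $k$. This proves (iii).

*Step 6: rescaling.* For general $t$, put $b=(t/167)^{1/2}$. Carry out the construction with the function $r\mapsto b\kappa(br)$, whose reciprocal is also integrable, and multiply the resulting metric by $b^2$. Distances are multiplied by $b$, curvatures by $b^{-2}$, times by $b^2$, and heat kernels by $b^{-d}$. This gives (i) and (ii). Inequality (26) with $c=b^{-d}$ gives (iii). □

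## E PROOF OF COROLLARY 3.4

The drift and permutation estimates follow Anonymous (2027, Theorem 3.2 and Lemma F.4). For a feature map with finite second moments, put $\delta=P\Psi-Q\Psi$ and $b_\theta(r)=\min\{r,\theta\}-r\theta$. Doob's inequality gives, uniformly in $k$,
$$n^{-1/2}\sum_{i\le k}\{\Psi(Z_i)-\overline\Psi\}=\sqrt n\,b_{\tau_n/n}(r_k)\,\delta+O_{\mathbb P}(1).\tag{27}$$
The pooled variance converges to the variance $v$ of $\Psi$ under $\theta P+(1-\theta)Q$.

*(i)* Theorem 3.1 gives $\delta\ne0$ for $\Psi=\Lambda_t$, and hence $v>0$. The function $b_\theta(r)^2/\{r(1-r)\}$ has its unique maximum at $\theta$. Equation (27) yields $S_n/n\to\theta(1-\theta)\|\delta\|^2/v$ and $\widehat\tau_n/n\to\theta$ in probability.

Under a uniform permutation, the $k$th centered partial sum divided by $n-k$ is a martingale in $k$. At $k=\lfloor(1-\eta)n\rfloor$ its second moment is $O(\widehat v/n)$. Doob's inequality shows that each permuted scan is $O_{\mathbb P}(1)$. The p-value therefore equals $(B+1)^{-1}$ with probability tending to one.

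*(ii)* Every channel has finite second moments and $\delta=0$. Proposition 3.3, applied to point masses, shows that each feature map is injective. Since $P$ has no atoms, $v>0$. By (27), the joint scan is at most some constant $K$ with probability at least $1/2$ for all large $n$.

Choose a linear coordinate of one channel with positive pooled variance. Given the data, its permuted centered sum up to $\lfloor n/2\rfloor$, divided by $\sqrt n$, converges to a nondegenerate normal law. This is the finite-population central limit theorem (Hájek, 1960), whose Lindeberg condition follows from the finite second moments.

Hence there is $c>0$ such that, with probability tending to one, each permuted scan exceeds $K$ with conditional probability at least $c$. The $B$ permutations are conditionally independent. The p-value thus equals one with probability at least $c^B/2-o(1)$. □
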